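\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hH}{\widehat H_n}
\newcommand{\hP}{\widehat P}
\newcommand{\tP}{\widetilde P}
\newcommand{\av}{\frac1n\sum_{i=1}^n}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\todis}{\stackrel{d}{\to}}

\begin{document}

\begin{center}
{\Large Maximum Likelihood for Beta-Product Convolutions\\[1mm] with Unbounded Kernel, and Wicksell's Problem}
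\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We estimate the distribution function $H$ of $R$ from $n$ copies of $RS$, where $S$ is an independent beta random variable with known parameters $\alpha>0$ and $\beta\in(0,1)$. The likelihood is unbounded, so it is maximised over distributions carried by the observations and one further point. We assume that $H$ has bounded support and a positive $C^1$ density with power behaviour at both endpoints, the index of $H$ at $0$ being at most $\alpha+\beta$. We show that close pairs of observations create an explicit bias of order $n^{-\beta/(2-\beta)}$. Smooth linear functionals are estimated efficiently if $\beta>2/3$, whereas for $\beta<2/3$ not even the mean is estimated at rate $n^{-1/2}$. For $\beta\le1/2$ the normalised error of the distribution function converges in $L_1$ to a non-zero deterministic function. In particular, in Wicksell's problem the exact $L_1$ rate of this estimator is $n^{-1/3}$. A simple thinning of the support improves it to $n^{-1/2+o(1)}$.

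\medskip
\noindent{\it AMS subject classification:} Primary 62G20; Secondary 62G05, 60F05.

\noindent{\it Key words and phrases:} Beta random scaling; Wicksell's problem; sieved maximum likelihood; fractional derivative; spacings; asymptotic efficiency; elliptical distribution.

\section{Introduction}
Suppose that we observe independent copies $W_1,\ldots,W_n$ of
\begin{equation}\label{model}
W=RS,
\end{equation}
where $R>0$ has an unknown distribution function (df) $H$, and $S$ is independent of $R$ and beta distributed with known parameters $\alpha,\beta$. Hashorva and Pakes (2010) and Hashorva (2010) recover $H$ from the df of $W$ by fractional calculus. The latter paper also raises the question of estimating $H$. Here we ask what the method of maximum likelihood achieves.

For $\alpha=1$ and integer $\beta=k$ the model is that of $k$-monotone densities, see Vardi (1989), Groeneboom et al.\ (2001) and Balabdaoui and Wellner (2007). The last of these papers points to non-integer orders, and in particular to $\beta=1/2$. This is the problem of Wicksell (1925), in which the sizes of spheres are inferred from a planar section. Groeneboom and Jongbloed (1995) showed that the optimal pointwise rate in that problem is $\sqrt{\ln n/n}$ and attained it by an isotonic estimator. Golubev and Levit (1998) found the efficiency bound. For linear methods with general scaling factors see Brenner Miguel et al.\ (2021).

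Much less is known about likelihood methods when $\beta<1$. The density of $S$ then has a pole, and the usual maximum likelihood estimator does not exist. The closest earlier work is Jongbloed (2001), which proves this, introduces a sieved estimator and establishes its strong consistency. See also Chan and Qin (2016). We follow this approach and study the maximiser $\hH$ over the sieve generated by the data. We know of no earlier rate of convergence or limit theorem for it.

The aim of this paper is to determine the first-order asymptotics of $\hH$. Put
\[
\theta=\frac{\beta}{2-\beta}.
\]
Our results hold under Assumption A below, which asks for bounded support and a regular positive density that is not too small near $0$.
\begin{itemize}
\item Smooth linear functionals of $\hH$ are asymptotically efficient if $\beta>2/3$. At $\beta=2/3$ their normal limit is shifted. For $\beta<2/3$ their error, multiplied by $n^\theta$, converges to an explicit constant, which is negative for every moment.
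\item If $\beta\le1/2$, then $n^\theta(\hH-H)$ converges in $L_1$ to a non-zero deterministic function. For Wicksell's problem $\theta=1/3$, so $\hH$ is polynomially slower than direct inversion of the empirical df.
\item If the sieve is thinned so that it avoids close pairs, efficiency holds for all $\beta\in(1/2,1)$, and the $L_1$ error in Wicksell's problem is at most $n^{-1/2+o(1)}$.
\end{itemize}

The exponent $\theta$ can be explained as follows. Suppose that two observations are at distance $\ve/n$. An atom of mass $(\ve/n)^{1-\beta}$ at the larger one raises the likelihood of the smaller one by a constant factor. There are about $n\ve$ such pairs, and they use up the available mass when $n\ve(\ve/n)^{1-\beta}\approx1$, that is, when $\ve\approx n^{-\theta}$.

The proof turns this picture into explicit approximate solutions of the likelihood problem and of its dual. It builds on two known ideas: the gradient characterisation and duality for mixture likelihoods (Lindsay (1983)), and the treatment of smooth functionals through a score equation (Geskus and Groeneboom (1996), Groeneboom (2012)).

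The paper is organised as follows. Section 2 introduces the estimator and the assumption. The main results are in Section 3, and the thinned estimator is treated in Section 4. Section 5 gives two applications, and Section 6 contains the lemmas and the proofs.

\section{Preliminaries}
Throughout, $\alpha>0$ and $0<\beta<1$. Set
\[
c_0=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)},\qquad
\lambda=\frac{2\beta}{2\beta+1},\qquad \mu=\min(\beta,\lambda).
\]
Note that $\mu>\theta$ if and only if $\beta<3/4$. We write $h$ and $h_{\alpha,\beta}$ for the densities of $R$ and $W$.

Let $W_{1:n}<\cdots<W_{n:n}$ be the ordered sample, and let $W_{n+1:n}$ be any point of $(W_{n:n},2W_{n:n}]$. The estimator $\hH$ maximises
\begin{equation}\label{lik}
\sum_{i=1}^n\ln\int_{(W_i,\infty)}c_0W_i^{\alpha-1}(r-W_i)^{\beta-1}r^{1-\alpha-\beta}\,dF(r)
\end{equation}
over all df's $F$ carried by $\{W_{2:n},\ldots,W_{n+1:n}\}$. The additional point gives the largest observation a positive likelihood, and an atom at $W_{1:n}$ would be of no use. The maximiser exists and is unique, since the integrals in \eqref{lik} depend on the masses through an invertible triangular matrix.

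We use the inversion of \eqref{model} in Marchaud's form. Let
\[
J(y)=\frac{\beta\,\Gamma(\alpha)}{\Gamma(1-\beta)\Gamma(\alpha+\beta)}\,e^{-(\alpha+\beta)y}(1-e^{-y})^{-\beta-1},\qquad y>0.
\]
Analytic continuation of the beta integral gives
\begin{equation}\label{Psi}
\Psi(s):=\frac1{\E\{S^s\}}=\frac{\Gamma(\alpha)\Gamma(\alpha+\beta+s)}{\Gamma(\alpha+\beta)\Gamma(\alpha+s)}
=1+\int_0^\infty(1-e^{-sy})J(y)\,dy,\qquad s>-\alpha.
\end{equation}
For a $C^1$ function $a$ define
\[
(\cA a)(r)=a(r)+\int_0^\infty\bigl[a(r)-a(re^{-y})\bigr]J(y)\,dy.
\]
Then $\E\{(\cA a)(rS)\}=a(r)$. This follows from \eqref{Psi} for polynomials, and by approximation in general. Hence $n^{-1}\sum_i(\cA a)(W_i)$ is an unbiased estimator of $\int a\,dH$.

\medskip
\noindent{\bf Assumption A.} The df $H$ has support $[0,\omega]$ with $\omega<\infty$, and $h$ is continuously differentiable on $(0,\omega)$. There are $\gamma\in(0,\alpha+\beta]$, $\kappa\ge0$ and $C<\infty$ such that
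\[
C^{-1}\le\frac{h(r)}{r^{\gamma-1}(\omega-r)^\kappa}\le C,\qquad |h'(r)|\le\frac{C\,h(r)}{r(\omega-r)},\qquad r\in(0,\omega).
\]

Under this assumption put
\begin{equation}\label{psi}
\psi(r)=\Bigl[c_0\Bigl(\frac{1-\beta}{2-\beta}\Bigr)^{1-\beta}r^{-\beta}\,h_{\alpha,\beta}(r)^{1-2\beta}\,h(r)^{\beta-1}\Bigr]^{1/(2-\beta)},
\end{equation}
and for $a\in C^2[0,2\omega]$ define
\begin{equation}\label{bias}
\cB(a)=\E\Bigl\{\int_0^\infty\bigl[(\cA a)(We^{-y})-(\cA a)(W)\bigr]\psi(We^{-y})J(y)\,dy\Bigr\}.
\end{equation}
Lemma \ref{lem:score} shows that this integral converges absolutely and that
\begin{equation}\label{b}
\cB(a)=-\int_0^\omega a'(r)b(r)\,dr
\end{equation}
for a function $b\in L_1(0,\omega)$, which is given in \eqref{bexp}. We put $b=0$ outside $(0,\omega)$. If $a(r)=r^k$ with $k\in\mathbb N$, then $\cA a=\Psi(k)a$ is strictly increasing, so $\cB(a)<0$. In particular $\int b(r)\,dr>0$.

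\section{Asymptotics of the Maximum Likelihood Estimator}
Our first result compares $\hH$ with the unbiased linear estimator.

\begin{theo}\label{th:1}
Suppose that Assumption A holds, and let $a\in C^2[0,2\omega]$. If $0<\beta<3/4$, then for some $c>0$
\begin{equation}\label{exp}
\int a\,d\hH=\av(\cA a)(W_i)+n^{-\theta}\cB(a)+O_P(n^{-\theta-c}).
\end{equation}
If $3/4\le\beta<1$, then \eqref{exp} holds with remainder $O_P(n^{-\lambda}\ln^Cn)$ for some $C<\infty$.
\end{theo}

The function $\cA a$ is bounded, and $\theta=1/2$ exactly when $\beta=2/3$. So the central limit theorem gives three regimes.

\begin{korr}\label{cor}
Under the assumptions of Theorem \ref{th:1}, let $\sigma^2$ be the variance of $(\cA a)(W)$. Then
\begin{align*}
n^\theta\int a\,d(\hH-H)&\toP\cB(a)&&\text{if }0<\beta<2/3,\\
\sqrt n\int a\,d(\hH-H)&\todis N(\cB(a),\sigma^2)&&\text{if }\beta=2/3,\\
\sqrt n\int a\,d(\hH-H)&\todis N(0,\sigma^2)&&\text{if }2/3<\beta<1.
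\end{align*}
\end{korr}

By Lemma \ref{lem:score}, the centred version of $\cA a$ is the score of a one-dimensional submodel. It is therefore the efficient influence function, see van der Vaart (1991). Thus, under Assumption A, a moment of $R$ of positive integer order is estimated efficiently if and only if $\beta>2/3$. It is estimated at rate $n^{-1/2}$ if and only if $\beta\ge2/3$.

For $\beta\le1/2$ the bias also dominates the error of the df itself.

\begin{theo}\label{th:2}
If Assumption A holds and $0<\beta\le1/2$, then
\[
\int_0^\infty\bigl|n^\theta(\hH(r)-H(r))-b(r)\bigr|\,dr\toP0.
\]
Consequently $n^\theta\|\hH-H\|_{L_1}\toP\|b\|_{L_1}\in(0,\infty)$. Moreover, for almost every $r$ with $b(r)\ne0$ the error $\hH(r)-H(r)$ is not $o_P(n^{-\theta})$.
\end{theo}

\noindent{\bf Example 1.} Let $\beta=1/2$ and $\alpha\ge1/2$, and let $R$ be uniform on $(0,1)$. Then $\psi(r)=(c_0^2/(3r))^{1/3}$. For $a(r)=r$ we have $\cA a=\Psi(1)a$, and \eqref{Psi} gives
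\begin{equation}\label{ex}
\cB(a)=\Psi(1)\Bigl(\frac{c_0^2}3\Bigr)^{1/3}\E\{W^{2/3}\}\bigl[\Psi(-\tfrac13)-\Psi(\tfrac23)\bigr]
=-\frac{9(2\alpha+1)}{10\alpha(6\alpha+1)}\Bigl(\frac{c_0^2}3\Bigr)^{1/3}.
\end{equation}

\begin{remark}
1) For $\beta\le1/2$, direct inversion of the empirical df has $L_1$ error $O_P(n^{-1/2+\eta})$ on $(0,\omega)$ for every $\eta>0$, see \eqref{lin}. So the slower rate $n^{-\theta}$ is due to the estimator and not to the model.

2) Theorem \ref{th:2} gives convergence in $L_1$. We do not prove convergence at each fixed point, nor a limit theorem for the df when $\beta>1/2$.

3) Some lower bound on $h$ is needed for \eqref{exp} to make sense, since $\psi$ is infinite where $h=0<h_{\alpha,\beta}$. We do not claim that the range of $\gamma$ is optimal.
\end{remark}

\section{Removing the Close Pairs}
Split the indices $n,n-1,\ldots,2$ into consecutive groups of size $\lceil\ln^2n\rceil$, the last group being possibly shorter. From each group keep only the point $W_{j:n}$ with the largest ratio $W_{j:n}/W_{j-1:n}$. Let $\check H_n$ maximise \eqref{lik} over the df's carried by these points and $W_{n+1:n}$. This rule does not depend on $H$, $\alpha$ or $\beta$.

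\begin{theo}\label{th:3}
Suppose that Assumption A holds and $0<\beta<1$. For $a\in C^2[0,2\omega]$ and some $C<\infty$,
\[
\int a\,d\check H_n=\av(\cA a)(W_i)+O_P(n^{-\mu}\ln^Cn).
\]
In particular, $\int a\,d\check H_n$ is asymptotically efficient if $\beta>1/2$. If $\beta\le1/2$, then $\|\check H_n-H\|_{L_1}=O_P(n^{-\beta+\eta})$ for every $\eta>0$.
\end{theo}

\section{Applications}
\subsection{Wicksell's Corpuscle Problem}
Spheres of random radius $\rho$ are scattered homogeneously in space and cut by a plane. Let $R$ be the squared radius of a sphere that is hit, so that $\sqrt R$ has the size-biased law of $\rho$. The squared radius of its circular profile satisfies \eqref{model} with $\alpha=1$ and $\beta=1/2$. If $\rho$ has density $f_\rho$, then $h(r)$ is proportional to $f_\rho(\sqrt r)$. Hence Assumption A holds, for instance, if $\rho$ has support $[0,\sqrt\omega\,]$ and $f_\rho$ is positive and $C^1$ on this closed interval. In that case
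\[
n^{1/3}\|\hH-H\|_{L_1}\toP\|b\|_{L_1}>0,\qquad \|\check H_n-H\|_{L_1}=O_P(n^{-1/2+\eta})\quad\text{for all }\eta>0.
\]
If $\rho$ is uniform on $(0,1)$, then so is $R$. By \eqref{ex}, the estimator of $\E\{\rho^3\}/\E\{\rho\}=1/2$ satisfies
\[
n^{1/3}\Bigl(\int r\,d\hH(r)-\frac12\Bigr)\toP-\frac{27}{70\sqrt[3]{12}}.
\]

\subsection{The Radius of a Bivariate Elliptical Vector}
Let $(X_1,X_2)$ be a centred elliptical vector whose dispersion matrix has unit diagonal, and let $R$ be its squared radius. Then $X_1^2$ satisfies \eqref{model} with $\alpha=\beta=1/2$, see Section 5 of Hashorva (2010). Suppose that only $X_1$ is observed and that Assumption A holds. Then the exact $L_1$ rate of $\hH$ is again $n^{-1/3}$. For the uniform distribution on the unit disc, \eqref{ex} gives
\[
n^{1/3}\Bigl(\int r\,d\hH(r)-\frac12\Bigr)\toP-\frac9{10\sqrt[3]{3\pi^2}}.
\]

\section{Further Results and Proofs}
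We first prove three preparatory lemmas. We then construct the approximate solutions, estimate their errors in two more lemmas, and prove the theorems.

By scaling we may take $\omega=1$. We work on the logarithmic scale $x=-\ln r$, on which $a$, $\chi=\cA a$ and $\psi$ keep their names. Let $P$ and $p$ be the law and the density of $-\ln R$. The density of $-\ln S$ is
\[
f(y)=c_0e^{-\alpha y}(1-e^{-y})^{\beta-1}\quad(y>0),\qquad f(y)=0\quad(y\le0).
\]
Let $g=f*p$ and $G$ be the density and the df of $-\ln W$. Then \eqref{psi} reads
\begin{equation}\label{psi2}
\psi^{2-\beta}=c_0\Bigl(\frac{1-\beta}{2-\beta}\Bigr)^{1-\beta}g^{1-2\beta}p^{\beta-1}.
\end{equation}
Put $\tau(z)=\min(z,1)$ and $q=\min(G,1-G)$. Note that $|f'|\lesssim f/\tau$ and that $e^{\alpha y}f(y)$ decreases on $(0,\infty)$.

The symbols $\lesssim$ and $\asymp$ hide constant factors, while $\prec$ and $O_\prec$ hide fixed powers of $\ln n$. We write $[\cdot]_\beta$ for the $\beta$-H\"older seminorm.

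\begin{lem}\label{lem:el}
On $(0,\infty)$ we have
\begin{equation}\label{el}
q\asymp\tau g,\qquad e^{-z}g\lesssim\tau^\beta p\lesssim g,\qquad g\lesssim q^{\beta/(1+\beta)},\qquad \psi p\lesssim gq^{-\theta}.
\end{equation}
The logarithmic derivatives of $p,g,\psi,\tau$ are $O(1/\tau)$. Furthermore,
\begin{equation}\label{el2}
g(z)\gtrsim e^{-\alpha(z-t)}g(t)\quad(0<t<z),\qquad
\int_0^{x-\tau(x)/3}e^{-z}g(z)J(x-z)\,dz\lesssim p(x).
\end{equation}
\end{lem}

\begin{proof}
Assumption A says that $p\asymp\tau^\kappa e^{-\gamma z}$ and $|p'|\lesssim p/\tau$. Convolution with $f$ gives
\[
g(z)\asymp\tau(z)^{\kappa+\beta}e^{-\alpha z}\int_0^{z+1}e^{(\alpha-\gamma)x}\,dx.
\]
Together with $\gamma<\alpha+1$ and \eqref{psi2}, this yields \eqref{el} and the first part of \eqref{el2}. For $x\le1$ the integral in \eqref{el2} is $O(x^\kappa)$. For $x>1$ use $J(y)\lesssim e^{-\gamma y}$ on $[1/3,\infty)$ and $\int e^{(\gamma-1)z}g(z)\,dz<\infty$.

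It remains to bound $g'$. For $z\le2$ differentiate $g(z)=z\int_0^1f(zs)p(z(1-s))\,ds$. For $z>2$ differentiate $g(z)=\int_0^1f(z-x)p(x)\,dx+\int_0^{z-1}f(y)p(z-y)\,dy$. In both cases $|g'|\lesssim g/\tau$.
\end{proof}

Let $M_n=n$ if $\beta\le1/2$ and $M_n=1$ otherwise. Let $\cF_n$ consist of the functions $a\in C^2[0,2]$ which satisfy $a(0)=0$, $|a'|\le1$ and $|a''|\le M_n$ on the original scale.

\begin{lem}\label{lem:score}
For $a\in\cF_n$ and $\chi=\cA a$ put
\[
\vp(x)=\chi(x)+\frac1{p(x)}\int_0^x[\chi(x)-\chi(z)]g(z)J(x-z)\,dz.
\]
Uniformly on $\cF_n$ we have $\|\chi\|_\infty+[\chi]_\beta\lesssim1$ on $[-\ln2,\infty)$ and $\|\vp\|_\infty\lesssim\ln(2M_n)$. Moreover,
\begin{equation}\label{score}
f*(\vp p)=\chi g,\qquad \cB(a)=\int\psi\,(\vp-\chi)\,dP,
\end{equation}
and \eqref{b} holds with some $b\in L_1(0,1)$.
\end{lem}

\begin{proof}
Let $\ell(y)=1+\int_y^\infty J(s)\,ds$. On the logarithmic scale $|a'(x)|\le e^{-x}$, $|a''(x)|\lesssim M_ne^{-x}$ and
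\begin{equation}\label{chi}
\chi(z)=-\int_0^\infty a'(z+y)\ell(y)\,dy.
\end{equation}
The function $\ell$ decreases and $\ell\asymp\tau^{-\beta}$. Therefore
\[
|\chi(z)|\lesssim e^{-z},\qquad|\chi(z+y)-\chi(z)|\lesssim e^{-z}\min(1,y^{1-\beta},M_ny).
\]
This gives the H\"older bound. In the integral defining $\vp$, the range $x-z\ge\tau(x)/3$ contributes $O(p(x))$ by \eqref{el2}. On the remaining range $e^{-z}g(z)\lesssim p(x)$, and $\int_0^1\min(y^{1-\beta},M_ny)J(y)\,dy\lesssim\ln(2M_n)$. This bounds $\vp$. Since $\int\psi\,dP<\infty$ by \eqref{el}, it also shows that \eqref{bias} converges absolutely. Fubini's theorem gives the second identity in \eqref{score}.

For the first identity let $\chi(z)=e^{-kz}$, and let $g^\circ$ be the Laplace transform of $g$. By \eqref{Psi} the Laplace transform of $\vp p$ at $s$ is
\[
g^\circ(s+k)\Psi(s+k)+g^\circ(s+k)[\Psi(s)-\Psi(s+k)]=\Psi(s)g^\circ(s+k).
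\]
The transform of $f$ is $1/\Psi$, so the identity holds for polynomials $a$. These are dense in $C^2[0,2]$.

Finally, define
\begin{equation}\label{bexp}
\varrho(z)=\int_0^\infty\bigl[\psi(z)g(z-y)-g(z)\psi(z+y)\bigr]J(y)\,dy,\qquad
b(e^{-x})=-\int_0^x\ell(x-z)\varrho(z)\,dz.
\end{equation}
The first integrand, multiplied by $e^{-z}$, is integrable in $(y,z)$. Indeed, for $y\le\tau(z)/2$ the bracket is $O(\psi gy/\tau)$, and $e^{-z}\psi g\tau^{-\beta}\lesssim\psi p$. For $y>\tau(z)/2$ we have $y>\tau(z+y)/3$, and \eqref{el2} applies to each of the two terms. Truncating at $y>\eta$ and letting $\eta\downarrow0$, we obtain $\cB(a)=\int\chi\varrho\,dz$. Now \eqref{chi} and Fubini's theorem give $b\in L_1$ and \eqref{b}.
\end{proof}

Put $Z_i=-\ln W_{n+1-i:n}$ for $0\le i\le n$, so that $-\ln2\le Z_0<\cdots<Z_n$. Let $t_j=Z_{j-1}$ and $s_j=Z_j-Z_{j-1}$. We treat both estimators together. Let $\cT\subset\{t_1,\ldots,t_n\}$ be the set of admissible atoms, and let $\hP$ be the estimator of $P$. Define
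\[
\hat g_i=\int f(Z_i-t)\,d\hP(t),\qquad D(t)=1-\av\frac{f(Z_i-t)}{\hat g_i}.
\]

\begin{lem}\label{lem:kkt}
We have $D\ge0$ on $\cT$ and $D=0$ at the atoms of $\hP$. Further, $\hP[Z_{n-k},\infty)\le k/n$ for all $k$, and
\begin{equation}\label{left}
\int_{t<Z_k}\bigl(1-e^{-\alpha(Z_k-t)}\bigr)\,d\hP(t)\le\frac kn\qquad\text{if }Z_k\in\cT.
\end{equation}
\end{lem}

\begin{proof}
The derivative of the log-likelihood in the direction of the point mass at $t$ is $-nD(t)$. So $D\ge0$ on $\cT$, and $\int D\,d\hP=0$ gives equality at the atoms. Integrating $D=0$ over $[Z_{n-k},\infty)$ gives the next bound, because only the $k$ largest $Z_i$ contribute.

If $t<Z_k$ and $i>k$, then $f(Z_i-t)\le e^{-\alpha(Z_k-t)}f(Z_i-Z_k)$. Since $D(Z_k)\ge0$, every atom $t<Z_k$ satisfies
\[
1\le\frac1n\sum_{i\le k}\frac{f(Z_i-t)}{\hat g_i}+e^{-\alpha(Z_k-t)}.
\]
Integration with respect to $\hP$ gives \eqref{left}.
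\end{proof}

\subsection{The Approximate Solutions}
Put $\ve=n^{-\theta}$, so that $\ve^{2-\beta}=n^{-\beta}$. We distinguish three cases:
\begin{center}
I: $\hH$ with $\beta<3/4$;\qquad II: $\hH$ with $\beta\ge3/4$;\qquad III: $\check H_n$.
\end{center}
In Case I we call a quantity \emph{negligible} if it is $O_P(n^{-\theta-c'})$ for some $c'>0$. In Cases II and III we call it negligible if it is $O_P(n^{-\mu}\ln^Cn)$ for some $C$. These bounds are always uniform in the test functions. Thus $n^{-\mu}$ is negligible in all cases, and $\ve$ is negligible in Case II. In Case III the error terms with exponent $\theta$ below do not occur and are to be omitted.

We fix a sufficiently small $\delta>0$. In exponents of $n$, the positive constants $c$ and $C$ do not depend on $\delta$, whereas $c'$ may.

\medskip\noindent{\bf Blocks.}
We may write $G(Z_i)=(\xi_1+\cdots+\xi_i)/(\xi_1+\cdots+\xi_{n+1})$ for $i\ge1$, with independent unit exponential variables $\xi_i$. Let
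\[
k_i=\min(i,n+1-i),\qquad k_*=\lceil n^\delta\rceil,\qquad z_-=Z_{k_*},\qquad z_+=Z_{n-k_*}.
\]
Partition $\{k_*+1,\ldots,n-k_*\}$ into deterministic blocks $Q$ of consecutive indices, of sizes $m_Q\asymp k_Q^\lambda$, where $k_Q=\min_{i\in Q}k_i$. The intervals $I_Q=\bigcup_{i\in Q}(Z_{i-1},Z_i]$ partition $(z_-,z_+]$. Let $L_Q$ be the length of $I_Q$. Write $g_Q,p_Q,\psi_Q,\tau_Q$ for the values at the deterministic point $G^{-1}(\min Q/(n+1))$, and put
\[
\Lambda_Q=ng_Q\asymp k_Q/\tau_Q,\qquad\eta_Q=m_Q^{-1/2}\asymp(m_Q/k_Q)^\beta.
\]

By Bernstein's inequality, with probability tending to one,
$|\sum_{i\in\cJ}(\xi_i-1)|\lesssim\sqrt l\,\ln n$ for all sets $\cJ$ of $l$ consecutive indices and all $l$. We work on this event, and on the similar events introduced below. By Lemma \ref{lem:el}, the logarithms of $g,p,\psi,\tau$ have derivatives $O(1/q)$ with respect to $G$. Hence on $I_Q$ these functions equal $g_Q,p_Q,\psi_Q,\tau_Q$ up to factors $1+O_\prec(\eta_Q)$. It follows that
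\begin{equation}\label{sp}
s_i=\frac{\xi_i}{\Lambda_Q}(1+O_\prec(\eta_Q))\quad(i\in Q),\qquad L_Q=\frac{m_Q}{\Lambda_Q}(1+O_\prec(\eta_Q)).
\end{equation}
Adjacent blocks have comparable parameters. Put $l_0=\lceil\ln^3n\rceil$. If $i$ and $j$ lie in the same or in adjacent blocks, then
\begin{equation}\label{dist}
Z_i-t_j\asymp(i-j)/\Lambda_Q\qquad\text{for }i-j\ge l_0.
\end{equation}
In Case III, with probability tending to one, every full group contains an index with $\xi_i\ge1$. Then
\begin{equation}\label{thin}
s_j\gtrsim1/(ng(Z_j))\qquad\text{for }t_j\in\cT,\ k_j\ge k_*/2.
\end{equation}

\noindent{\bf Close pairs.}
In Case I we call a block, and its indices, \emph{central} if $k_Q\ge n^{1-\delta}$. In the other cases no block is central. On central blocks $g,p,\psi,\tau$ lie between $n^{-C\delta}$ and $n^{C\delta}$. For $i$ in a central block $Q$ put
\[
\pi_Q=\frac{2-\beta}{1-\beta}\,\frac{\ve\psi_Qp_Q}{g_Q},\qquad\sigma_i^0=\min\{1,(\xi_i/\pi_Q)^{1-\beta}\}.
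\]
In the other blocks put $\sigma_i^0=1$. By \eqref{el} and \eqref{psi2},
\begin{equation}\label{pi}
\pi_Q\lesssim k_Q^{-\theta},\qquad c_0\Lambda_Q^{-\beta}\pi_Q^{\beta-1}=\ve\psi_Q.
\end{equation}

We \emph{discard} all indices outside the blocks. In Cases I and II we also discard $i\in Q$ if
\[
\xi_{i-1}+\xi_i\le k_Q^{-3\theta/4},\qquad\text{or if $Q$ is not central and }\xi_i\le k_Q^{-\theta}.
\]
These events have probabilities at most $k_Q^{-3\theta/2}$ and $k_Q^{-\theta}$. Summing over $i$ shows that the proportion of discarded indices is negligible. Let $\sigma_i=0$ for discarded $i$ and $\sigma_i=\sigma_i^0$ otherwise.

\medskip\noindent{\bf The dual solution.}
Put $w_i=L_Q\sigma_i/\sum_{l\in Q}\sigma_l$ for $i\in Q$, and $w_i=0$ outside the blocks. We think of $w_i$ as an approximation of $1/(n\hat g_i)$. Within a block the $\sigma_i$ are bounded, identically distributed and $1$-dependent, with mean $1-O(k_Q^{-\theta})$. We apply Hoeffding's inequality to the even and the odd indices and use \eqref{sp}. With probability tending to one,
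\begin{equation}\label{w}
w_i=\frac{\sigma_i}{\Lambda_Q}\bigl(1+O_\prec(\eta_Q+k_Q^{-\theta})\bigr),\qquad
\Bigl|\sum_{i\in\cJ}(w_i-s_i)\Bigr|\prec\frac{\sqrt l}{\Lambda_Q},\qquad\sum_{i\in Q}(w_i-s_i)=0
\end{equation}
for all sets $\cJ\subset Q$ of $l$ consecutive indices.

For central $j\in Q$ let
\[
\bar e_j=\ve\psi_Q,\qquad e_j=\bar e_j\min\{1,(\pi_Q/\xi_j)^{1-\beta}\}\,1\{j\text{ is not discarded}\}.
\]
For all other $j$ let $e_j=\bar e_j=0$. We regard such sequences as functions of $t_j$. By \eqref{sp}, \eqref{pi} and \eqref{w},
\begin{equation}\label{own}
w_jf(s_j)=e_j(1+O(n^{-c}))\qquad\text{for central }j.
\end{equation}

\noindent{\bf The primal solution.}
Let $\nu_Q$ be a probability measure on $\{t_j\in\cT:j\in Q\}$. If $Q$ is central, its masses are proportional to $1-\sigma_j^0$. Otherwise it is uniform. For bounded $\vp$ put
\[
\tP^\vp=\sum_Q\Bigl(\int_{I_Q}\vp\,dP\Bigr)\nu_Q,\qquad\tilde g_i^\vp=\int f(Z_i-t)\,d\tP^\vp(t).
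\]
We omit the superscript if $\vp=1$. Clearly $|\tP^\vp|\le\|\vp\|_\infty\tP$.

In a central block $\E\{1-\sigma_j^0\}=(1+O(\pi_Q))\ve\psi_Qp_Q/g_Q$. Also $m_Q\pi_Q\ge n^{\lambda-\theta-C\delta}$, and $\lambda>\theta$ in Case I. By Bernstein's inequality and \eqref{sp}, with probability tending to one,
\begin{equation}\label{pt}
\tP\{t_j\}=\frac{1-\sigma_j^0}{n\ve\psi_Q}(1+O(n^{-c}))\quad(Q\text{ central}),\qquad
\tP\{t_j\}\prec\frac{p_Q}{\Lambda_Q}\quad(\text{otherwise}).
\end{equation}
At an atom $t_j$ of $\tP$ we have $e_j=\bar e_j$ unless $j$ is discarded. Moreover $\bar e_j\tP\{t_j\}\lesssim1/n$. Hence
\begin{equation}\label{slack}
\int(\bar e-e)\,d\tP\quad\text{is negligible}.
\end{equation}

The next lemma shows that the weights $w_i$ form an accurate quadrature rule for the kernel, apart from the term of the nearest observation. Put
\[
T_\chi(t)=\sum_{i=1}^nw_i\chi(Z_i)f(Z_i-t).
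\]

\begin{lem}\label{lem:dual}
There is a random function $\Delta\ge0$ on $\cT$ such that $\int\Delta\,d(\hP+\tP)$ is negligible and
\[
\Bigl|T_\chi(t)-\int\chi(z)f(z-t)\,dz-e(t)\chi(t)\Bigr|\le\Delta(t),\qquad t\in\cT,
\]
for all $\chi$ on $[-\ln2,\infty)$ with $\|\chi\|_\infty+[\chi]_\beta\le1$.
\end{lem}

\begin{proof}
{\it Step 1: a bound within one block.}
Let $\cJ\subset Q$ consist of $l$ consecutive indices, and let $\phi$ be a function on the corresponding interval $I$. We claim that
\begin{equation}\label{chain}
\Bigl|\sum_{i\in\cJ}w_i\phi(Z_i)-\int_I\phi\,dz\Bigr|\prec\frac{\sqrt l}{\Lambda_Q}\|\phi\|_\infty+\frac l{\Lambda_Q}\Lambda_Q^{-\mu}[\phi]_\beta,
\end{equation}
and that the first term is absent if $\cJ=Q$.

Bisect $\cJ$ repeatedly, and at each level replace $\phi$ by its values at the right endpoints. The constant at the top level gives the first term, by \eqref{w}. A level whose pieces have about $l'$ indices has $O(l/l')$ pieces, each of length $\prec l'/\Lambda_Q$. By \eqref{w} it contributes
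\[
\prec\frac l{l'}\Bigl(\frac{l'}{\Lambda_Q}\Bigr)^\beta\frac{\sqrt{l'}}{\Lambda_Q}[\phi]_\beta.
\]
The error left on single spacings obeys the same bound with $l'=1$. Since $m_Q\lesssim\Lambda_Q^\lambda$,
\begin{equation}\label{mu}\Lambda_Q^{-\beta}(l')^{\beta-1/2}\lesssim\Lambda_Q^{-\mu}\qquad\text{for }1\le l'\lesssim m_Q.
\end{equation}
Summation over the levels proves \eqref{chain}.

\smallskip{\it Step 2: points in the blocks.}
Let $t=t_j\in\cT$ with $j\in Q$. Put $\Lambda=ng(t)$ and $\phi(z)=\chi(z)f(z-t)$. The integral of $\phi$ over $z>z_+$ is $O(e^{-\alpha(z_+-t)})$. By \eqref{el2} this is $O(k_*/\Lambda)$.

Consider a block $Q'$ to the right of $Q$ and not adjacent to it. The distance $y$ from $t$ to $I_{Q'}$ satisfies $y\gtrsim L_{Q'}\gtrsim1/n$. Hence $[\phi]_\beta\lesssim f(y)\tau(y)^{-\beta}$ on $I_{Q'}$. By \eqref{chain} and \eqref{el2}, the total error of these blocks is
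\[
\prec\int_{y\gtrsim1/n}(ng(t+y))^{-\mu}f(y)\tau(y)^{-\beta}\,dy
\lesssim\Lambda^{-\mu}\int_{y\gtrsim1/n}\frac{e^{-\alpha(1-\mu)y}}{\tau(y)}\,dy\prec\Lambda^{-\mu}.
\]

In $Q$ and the next block, split the indices with $i-j\ge l_0$ into dyadic groups $l\le i-j<2l$, and cut these at the block boundary. On such a group \eqref{dist} gives $\|\phi\|_\infty\lesssim(l/\Lambda)^{\beta-1}$ and $[\phi]_\beta\lesssim\Lambda/l$. By \eqref{chain} and \eqref{mu}, the total error is again $\prec\Lambda^{-\mu}$.

There remain the indices $j\le i<j+l_0$. The corresponding integral is $\prec\Lambda^{-\beta}$. We bound the terms $w_if(Z_i-t)$ for indices that are not discarded.
\begin{itemize}
\item In Case III each term is $O(\Lambda^{-\beta})$, by \eqref{thin}.
\item In Cases I and II, if $i$ is not central, the term is $O(\Lambda^{-\beta}k_Q^{\theta(1-\beta)})=O(\Lambda^{-\theta})$.
\item If $i>j$ is central, then $Z_i-t\ge s_{i-1}+s_i\gtrsim\ve^{3/4}/\Lambda$. So the term is at most $n^{C\delta}\ve^{1+(1-\beta)/4}$.
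\item If $i=j$ is central, then $w_j\phi(Z_j)=e_j\chi(t)+O(\ve n^{-c})$, by \eqref{own}.
\end{itemize}
Thus we can take
\begin{equation}\label{Delta}
\Delta(t)\prec\Lambda^{-\mu}+k_*/\Lambda+\Lambda^{-\theta}1\{Q\text{ or the next block is not central}\},
\end{equation}
with an additional term $\ve n^{-c}$ in Case I.

\smallskip{\it Step 3: integration over the blocks.}
For $k_*\le k\le n/4$ we have
\begin{equation}\label{mass}
(\hP+\tP)(-\infty,Z_k]\lesssim g(Z_k),\qquad(\hP+\tP)[Z_{n-k},\infty)\lesssim g(Z_{n-k}).
\end{equation}
For $\hP$ this follows from Lemma \ref{lem:kkt}. In \eqref{left} we use a point $Z_{k'}\in\cT$ with $2k\le k'\le3k$, for which $Z_{k'}-Z_k\asymp\tau(Z_k)$. For $\tP$ it follows from the corresponding bounds for $P$.

Now sum over dyadic values of $k$. The first two terms of \eqref{Delta} integrate to $\prec n^{-\mu}+k_*/n$. The third integrates to $\prec\ve$ in Case II. In Case I it occurs only where $q\lesssim n^{-\delta}$, and hence $g\lesssim n^{-\delta\beta/(1+\beta)}$. So it integrates to $O(\ve n^{-c'})$.

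\smallskip{\it Step 4: points outside the blocks.}
These points carry no mass of $\tP$. For $t\ge z_+$ take $\Delta=1$, and recall that $\hP[z_+,\infty)\le k_*/n$.

For $t<z_-$ put $\Lambda=ng(z_-)$, and choose $z'=Z_{k'}\in\cT$ with $2k_*\le k'\le3k_*$. Beyond the first block we argue as in Step 2. Up to the end of the first block we bound the sum and the integral separately, using \eqref{dist} and the first two items above. This gives
\[
\Delta(t)\prec(z'-t)^\beta+\Lambda^{-\mu}+k_*/\Lambda+\Lambda^{-\theta}.
\]
By \eqref{mass} the last three terms have negligible integrals. Finally, $z'-z_-\asymp z_-\gtrsim(k_*/n)^{1/(1+\beta)}$, so \eqref{left} gives
\[
\int_{t<z_-}(z'-t)^\beta\,d\hP(t)\lesssim z_-^{\beta-1}\,\frac{k_*}n\lesssim(k_*/n)^{2\beta/(1+\beta)}\lesssim n^{-\lambda}.\qedhere
\]
\end{proof}

Our last lemma shows that the primal and the dual solution fit together.

\begin{lem}\label{lem:primal}
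{\rm a)} With $r_i=nw_i\tilde g_i$, the quantity $\cR=\av(1-\sqrt{r_i})^2$ is negligible.

{\rm b)} For bounded $\vp$ let $\chi=f*(\vp p)/g$ and $\chi_i^*=\tilde g_i^\vp/\tilde g_i$, where $0/0=0$. Then $|\chi_i^*|\le\|\vp\|_\infty$ and
\[
\av(\chi_i^*-\chi(Z_i))^2\le\|\vp\|_\infty^2\,V_n.
\]
Here $V_n$ does not depend on $\vp$. It is $O_P(\ve)$ in Case I and negligible otherwise.
\end{lem}

\begin{proof}
Let $i\in Q$ be an index that is not discarded, and put $z=Z_i$. We first show that
\begin{equation}\label{zeta}
\bigl|\tilde g_i^\vp-\chi(z)g(z)-\tP^\vp\{t_i\}f(s_i)1\{i\text{ central}\}\bigr|\le\|\vp\|_\infty\,g(z)\zeta_i,
\end{equation}
where the $\zeta_i$ do not depend on $\vp$ and $n^{-1}\sum\zeta_i^2$ is negligible. Take $\|\vp\|_\infty\le1$. Blocks after $Q$ do not contribute. There are four sources of error.

\smallskip{\it The mass of $P$ on $(0,z_-]$.}
If $z>2z_-$, its contribution is
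\[
\lesssim z_-^{\kappa+1}f(z)\lesssim g(z)(z_-/\tau(z))^{\kappa+1}.
\]
Since $\tau(z)^{\kappa+\beta+1}\asymp i/n$, this is $\lesssim g(z)(k_*/i)^{1/2}$. If $z\le2z_-$, then $i\asymp k_*$ and the last bound is trivial.

\smallskip{\it Blocks before $Q$ and not adjacent to it.}
Let $L(x)=\tau(x)(nq(x))^{\lambda-1}$, which is comparable to the length of the block at $x$. Mass is moved only within blocks, so the error is
\[
\lesssim\int_{x>0,\ z-x\gtrsim L_Q}L(x)p(x)\frac{f(z-x)}{\tau(z-x)}\,dx.
\]
On $(0,2]$ the function $Lp$ is comparable to an increasing function, and so is $L$ on $[1,\infty)$. If $z\le2$, the integral is therefore $\lesssim p(z)L_Q^\beta\lesssim g(z)\eta_Q$. If $z>2$, the same bound holds for the part $x>z-1$, and the rest is $\lesssim L_Qg(z)\lesssim\eta_Qg(z)$.

\smallskip{\it The block $Q$ and its predecessor, except for central atoms.}
The integral with respect to $P$ is $\lesssim p_QL_Q^\beta\lesssim g(z)\eta_Q$. For the non-central atoms we use \eqref{pt} and \eqref{dist}. For the nearest $l_0$ of them we also use the discarding rule, or \eqref{thin} in Case III. They contribute
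\[
\prec p_Q\Lambda_Q^{-\beta}\bigl(m_Q^\beta+k_Q^{\theta(1-\beta)}\bigr)\lesssim g(z)(\eta_Q+k_Q^{-\theta}).
\]

\smallskip{\it Central atoms $t_j$ with $j<i$ in these two blocks.}
Put $x_l=\ve^{-3(1-\beta)/4}$ for $l<l_0$ and $x_l=l^{\beta-1}$ for $l\ge l_0$. By \eqref{pt}, \eqref{dist} and the discarding rule, these atoms contribute at most $g(z)N_i$, where
\[
N_i=n^{C\delta}\ve^{1-\beta}\sum_{1\le l\lesssim m_Q}x_l\,1\{\xi_{i-l}<n^{C\delta}\ve\}.
\]
The indicators are independent. Hence, with a larger $C$,
\[
\E\{N_i^2\}\le n^{C\delta}\ve^{2-2\beta}\Bigl[\ve^2\Bigl(\sum x_l\Bigr)^2+\ve\sum x_l^2\Bigr]
\prec n^{C\delta}\Bigl[n^{-\lambda}+\frac{n^{-\lambda}}{\ve n^\lambda}+\ve^{1+(1-\beta)/2}\Bigr].
\]
This term occurs only in Case I, where $\lambda>\theta$. It is therefore negligible.

Altogether $\zeta_i\prec(k_*/i)^{1/2}+\eta_Q+k_Q^{-\theta}+N_i$. Since $\eta_Q^2\asymp k_i^{-\lambda}$, this proves \eqref{zeta} together with the claim about the $\zeta_i$.

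For central $i$ that are not discarded, \eqref{own} and \eqref{pt} give
\[
nw_i\tP\{t_i\}f(s_i)=(1-\sigma_i)(1+O(n^{-c})).
\]
We combine this with \eqref{zeta} and \eqref{w}. For every index that is not discarded,
\[
|r_i-1|\prec n^{-c}1\{\sigma_i^0<1\}+\eta_Q+k_Q^{-\theta}+\zeta_i.
\]
By \eqref{pi}, the proportion of indices with $\sigma_i^0<1$ is $O_P(\ve)$ in Case I, and it is zero otherwise. Discarded indices have $r_i=0$, and their proportion is negligible. This proves a).

The bound on $\chi_i^*$ follows from $|\tP^\vp|\le\|\vp\|_\infty\tP$, and clearly $|\chi|\le\|\vp\|_\infty$. If $\sigma_i=1$, the third term in \eqref{zeta} vanishes. The identity
\[
(\chi_i^*-\chi(z))g(z)=\chi_i^*(g(z)-\tilde g_i)+(\tilde g_i^\vp-\chi(z)g(z))
\]
then gives $|\chi_i^*-\chi(z)|\le2\|\vp\|_\infty\zeta_i$. For the other indices we use the bound $2\|\vp\|_\infty$. This proves b).
\end{proof}

\subsection{Proofs of the Theorems}
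\begin{proof}[Proof of Theorem \ref{th:1}]
Constant functions $a$ are trivial, so it suffices to prove the expansion uniformly over $a\in\cF_n$. We include Case III for later use. Write $\simeq$ for equality up to a negligible term.

\smallskip{\it Step 1: an identity.}
Put $u_i=nw_i\hat g_i$ and $v_i=\tilde g_i/\hat g_i$, so that $u_iv_i=r_i$. By definition,
\begin{equation}\label{id}
\av\chi(Z_i)u_i=\int T_\chi\,d\hP,\qquad\av v_i=\int(1-D)\,d\tP,\qquad\av r_i=\int T_1\,d\tP.
\end{equation}
We average the elementary identity
\begin{equation}\label{uv}
(1-u_i)(1-v_i)=(1-\sqrt{r_i})^2-(\sqrt{u_i}-\sqrt{v_i})^2
\end{equation}
over $i$ and obtain
\[
\av(\sqrt{u_i}-\sqrt{v_i})^2+\int D\,d\tP=\cR+\int(T_1-1)\,d(\hP-\tP).
\]
Lemmas \ref{lem:dual} and \ref{lem:primal} and \eqref{slack} now give
\begin{equation}\label{en}
\cE:=\av(\sqrt{u_i}-\sqrt{v_i})^2+\int D\,d\tP+\int(\bar e-e)\,d\hP\simeq\int\bar e\,d(\hP-\tP).
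\end{equation}
All three terms of $\cE$ are non-negative. Since $r_i^{1/4}$ lies between $\sqrt{u_i}$ and $\sqrt{v_i}$, we also have
\begin{equation}\label{u}
\av(\sqrt{u_i}-1)^2\le2\cE+2\cR.
\end{equation}

\smallskip{\it Step 2: $\cE$ is negligible.}
In Cases II and III this is clear, since $\bar e=0$. In Case I we have $\bar e\le n^{C\delta}\ve$, so \eqref{en} first gives $\cE=O_P(n^{C\delta}\ve)$. By \eqref{u}, $n^{-1}\sum|u_i-1|=O_P(n^{-\theta/3})$.

Consider those $a\in\cF_n$ with $|a''|\le1$. The corresponding functions $\chi=\cA a$ have uniformly bounded variation, so $n^{-1}\sum\chi(Z_i)=\int a\,dP+O_P(n^{-1/2})$ uniformly. Recall that $\int\chi(z)f(z-t)\,dz=a(t)$. By \eqref{id} and Lemma \ref{lem:dual}, $\int a\,d(\hP-P)=O_P(n^{-\theta/3})$ uniformly. Since $H$ is H\"older continuous, smoothing of indicator functions gives
\[
\sup_x|(\hP-P)(-\infty,x]|=O_P(n^{-c_1})
\]
with some $c_1>0$ that does not depend on $\delta$.

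Now let $\|\chi\|_\infty+[\chi]_\beta\lesssim1$. The central blocks cover an interval of length $O(\ln n)$. On it $\psi\chi$ has H\"older norm at most $n^{C\delta}$, and $\bar e=\ve\psi\,(1+O(n^{-c}))$. Approximate $\psi\chi$ there by a step function of mesh $n^{-c_1/2}$. Outside this interval the integral of $\psi$ with respect to $P$ is $O(n^{-\delta(1-\theta)})$, by \eqref{el}. For small $\delta$ we obtain the first of the relations
\begin{equation}\label{lim}
\int\bar e\chi\,d\hP\simeq\ve\int\psi\chi\,dP,\qquad\int\bar e\,d\tP^\vp\simeq\ve\int\psi\vp\,dP\qquad\text{(Case I)}.
\end{equation}
The second holds uniformly for $\|\vp\|_\infty\lesssim\ln n$, because its left side is the sum of $\ve\psi_Q\int_{I_Q}\vp\,dP$ over the central blocks. Taking $\chi=\vp=1$ shows that the right side of \eqref{en} is negligible.

\smallskip{\it Step 3: the score equation.}
Let $a\in\cF_n$, and let $\chi$ and $\vp$ be as in Lemma \ref{lem:score}. By \eqref{score} they are related as in Lemma \ref{lem:primal} b). The definitions give
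\begin{equation}\label{sc}
\av\chi_i^*v_i(u_i-1)=\int(T_1-1+D)\,d\tP^\vp\simeq\int\bar e\,d\tP^\vp.
\end{equation}
Here we used Lemma \ref{lem:dual}, \eqref{slack} and $|\int D\,d\tP^\vp|\le\|\vp\|_\infty\cE$.

By \eqref{uv}, $n^{-1}\sum|(1-u_i)(1-v_i)|\le\cE+\cR$. So we may replace $v_i$ by $1$ in \eqref{sc}. Next, $|u_i-1|\le2|\sqrt{u_i}-1|+(\sqrt{u_i}-1)^2$. The Cauchy--Schwarz inequality, \eqref{u} and Lemma \ref{lem:primal} b) give
\[
\av|\chi_i^*-\chi(Z_i)|\,|u_i-1|\prec\sqrt{V_n(\cE+\cR)}+\cE+\cR,
\]
which is negligible. Hence
\[
\av\chi(Z_i)(u_i-1)\simeq\int\bar e\,d\tP^\vp.
\]
On the other hand, \eqref{id}, Lemma \ref{lem:dual} and $\int(\bar e-e)\,d\hP\le\cE$ give
\[
\av\chi(Z_i)u_i\simeq\int a\,d\hP+\int\bar e\chi\,d\hP.
\]
Subtracting, we find that uniformly on $\cF_n$
\begin{equation}\label{final}
\int a\,d\hP-\av\chi(Z_i)\simeq\int\bar e\,d\tP^\vp-\int\bar e\chi\,d\hP.
\end{equation}
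In Case I the right side is $\simeq\ve\cB(a)$, by \eqref{lim} and \eqref{score}. In Case II it vanishes, and $\ve\cB(a)$ is itself negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Extend $\ell$ by zero to $(-\infty,0]$, and let $1<s<2$. Since $g$ is bounded and $\beta s<1$, we have $\sup_x\int\ell(x-z)^sg(z)\,dz<\infty$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum Y_i|^s\le2\sum\E|Y_i|^s$ for independent centred $Y_i$. Together with \eqref{chi} it gives
\begin{equation}\label{lin}
\sup_{a\in\cF_n}\Bigl|\av\chi(Z_i)-\int a\,dP\Bigr|
\le\int_0^\infty e^{-x}\Bigl|\av\ell(x-Z_i)-(\ell*g)(x)\Bigr|\,dx=O_P(n^{1/s-1}).
\end{equation}
As $\theta\le1/3$, this is $o_P(\ve)$ for $s$ close to $2$.

Return to the original scale and put $Y_n=n^\theta(\hH-H)-b$, which vanishes outside $[0,2]$. By \eqref{final}, \eqref{lin}, \eqref{b} and integration by parts,
\[
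\sup_{a\in\cF_n}\Bigl|\int_0^2a'(r)Y_n(r)\,dr\Bigr|\toP0.
\]
Let $K_n$ be a smooth symmetric probability density with support of length $O(1/n)$ and $\|K_n'\|_{L_1}\le n$. If $|\phi|\le1$, then $K_n*\phi$ agrees on $[0,2]$ with the derivative of some $a\in\cF_n$. Taking the supremum over $\phi$ gives $\|K_n*Y_n\|_{L_1}\toP0$. The function $\hH-H$ has total variation at most $2$, and $b\in L_1$. Therefore
\[
\|Y_n-K_n*Y_n\|_{L_1}\le O(n^{\theta-1})+\|b-K_n*b\|_{L_1}\to0.
\]
This proves the first assertion, and the second follows since $\int b\,dr>0$.

Finally, $\int_0^1\E\{\min(1,|Y_n(r)|)\}\,dr\to0$. Along a subsequence, $Y_n(r)\toP0$ for almost every $r$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
In Case III we have $\bar e=0$, so \eqref{final} is the stated expansion, uniformly on $\cF_n$. If $\beta>1/2$, then $\mu=\lambda>1/2$, which gives efficiency. If $\beta\le1/2$, then $\mu=\beta$. The smoothing argument of the preceding proof, applied to $\check H_n-H$, gives
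\[
\|\check H_n-H\|_{L_1}=O_P\bigl(n^{-\beta}\ln^Cn+n^{1/s-1}\bigr)
\]
for every $s\in(1,2)$. This completes the proof.
\end{proof}

\end{document}
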